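# Second order optimality conditions for infinite programs with a bound on the negative spectrum of the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the supremum of a compact family of functions over a set. The necessary conditions of Oettli and Sach provide a multiplier for each critical direction separately. Suppose that the cone of admissible directions is convex and that the second order terms are quadratic forms on a separable Hilbert space, norm continuous in the index. We prove that, for every $k$, one multiplier serves all critical directions in their sense, up to a form of rank at most $9k$ and an error which tends to zero as $k\to\infty$. The error is $O(\min\{1,\sqrt{\log(m/k)/k}\})$ for $m>k$ forms of norm at most one, and $O(k^{-1/2-s/n})$ for a $C^s$ family on an $n$-dimensional cube. Both orders are optimal, the first when $m/k$ exceeds an absolute constant. Up to an error of the same order, the multiplier can also be made to satisfy the condition with the envelope term in a prescribed direction.

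**AMS Subject Classification:** Primary 49K27, Secondary 90C34, 90C47, 90C48.

**Key words:** infsup-problem, infinite program, second order optimality conditions, index of a quadratic form.

## 1. Introduction

Let $T$ be a compact set, $C$ a subset of a topological vector space $X$, and $f_t$ $(t\in T)$ real functions on $C$. We study the problem (P)

$$\text{minimize }\{f(x):=\sup_{t\in T}f_t(x)\ :\ x\in C\}.$$

Oettli and Sach [15] proved that at a solution of (P), for each critical direction $d$, there is a multiplier whose Lagrangian has a nonnegative second order term at $d$. More directions can be treated by adding the envelope term of Kawasaki [11]; see [7,9,16]. In these conditions the multiplier depends on $d$, and nothing is asserted about its second order term in other directions.

Information of the latter kind is available for finitely many functions. Yuan's lemma [21] and its extensions, such as [10], give one multiplier for all directions in special situations. The theorems of Milyutin [14] and Arutyunov [2] give multipliers whose Hessian has finite negative index, bounded in [2] in terms of the number of constraints. See [3] for a version with a curvature term and [1] for the related topology of quadratic inequalities. Such a bound says nothing when $T$ is infinite, and Example 5.3 shows that every multiplier may then have infinite index. The approximate results in [5,6] are of another kind: they are multiplicative estimates which require the forms, or all but one of them, to be semidefinite.

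The aim of this paper is to obtain a substitute for the index bound which holds for every compact $T$. To the hypotheses of [15] we add that the cone of admissible directions is convex and that the second order terms are quadratic forms $\langle A_td,d\rangle$ on a separable Hilbert space, with $A_t$ norm continuous in $t$. We attach to the family $(A_t)$ explicit numbers $\theta_k\to0$. Our main result, Theorem 2.3, gives for each $k$ one multiplier whose second order term is bounded below by $-83\theta_k|z|^2$, up to a form of rank at most $9k$ and an arbitrarily small error, at all critical directions $z$ in the sense of [15]. The same multiplier satisfies the condition with the envelope term in a prescribed direction $d$, up to $2\theta_k|d|^2$. The order of the bound is optimal for smooth families and for finite families with $m\gg k$ members. To our knowledge it is new in both cases.

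The proof minimizes a barrier function and examines its Hessian. This technique comes from discrepancy theory [4,17], and the definition of $\theta_k$ is modelled on the partial colouring condition of Lovett and Meka [13]. The resulting rates are those known for the entropy numbers of convex hulls in Hilbert space [8,19].

Section 2 contains three necessary criteria. The first is known in substance, the second is a variant of Milyutin's theorem, and the third is the main result. Section 3 treats solutions with quadratic growth. Section 4 estimates $\theta_k$, and the examples of Section 5 show that the resulting orders cannot be improved. The barrier lemma is proved in the Appendix.

All spaces are real and all cones contain the origin. We write $\operatorname{co}$ for the convex hull. Operators are bounded and self-adjoint. The letter $c$ denotes positive constants which depend at most on the parameters $s,n,p$ of Section 4.

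## 2. Second order necessary conditions

Let $T$ be a compact Hausdorff space and let $f_t(x)$ be u.s.c. in $t$. Fix a local solution $x_0$ of (P), normalized by $f(x_0)=0$. The set $T_0=\{t:f_t(x_0)=0\}$ is nonempty and compact.

We use the approximations of [15]. They consist of a convex cone $H\subset X$, a cone $D\subset H$, and functions $f_t^1:H\to\mathbb R$, $f_t^2:D\to\mathbb R$ with the following properties.

(1) $f_t^1(x)$ is sublinear in $x$ and u.s.c. in $t$.

(2) $f_t^2(d)$ is positively homogeneous of degree 2 in $d$ and u.s.c. in $t$.

(3) For $d\in D$, $x\in H$ and small $\varepsilon>0$ there are points $x_\varepsilon=x_0+\varepsilon d+\varepsilon^2x+o(\varepsilon^2)\in C$ such that, uniformly in $t\in T$,
$$f_t(x_\varepsilon)\le f_t(x_0)+f_t^1(\varepsilon d+\varepsilon^2x)+f_t^2(\varepsilon d)+o(\varepsilon^2).$$

For a Radon probability measure $\mu$ on $T_0$ put $L^i_\mu(x)=\int f_t^i(x)\,d\mu(t)$. We call $\mu$ a *multiplier* if $L^1_\mu\ge0$ on $H$. By (1), the set $\Lambda$ of multipliers is convex and weak\* compact.

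**Definition 2.1.** As in [15], $d\in D$ is a *critical direction* if, for some $\delta>0$,
$$f_t(x_0)+\delta f_t^1(d)\le0,\qquad\forall t\in T.$$
The set of critical directions is denoted by $K$.

A *critical pair* $(d,\mathcal E)$ consists of a vector $d\in D$ and a nonempty convex set $\mathcal E$ of continuous functions on $T$ such that, for every $e\in\mathcal E$, there is a sequence of positive numbers $\varepsilon_j\to0$ with
$$f_t(x_0)+\varepsilon_jf_t^1(d)\le\varepsilon_j^2e(t)+o(\varepsilon_j^2)\quad\text{uniformly in }t\in T.\tag{2.1}$$
Its *envelope term* is $\sigma(\mu)=\inf_{e\in\mathcal E}\int e\,d\mu\in[-\infty,\infty)$. This is a concave u.s.c. function of $\mu$.

**Remark 2.1.** If $d\in K$, then $(d,\{0\})$ is a critical pair and $\sigma=0$. For data continuous in $t$, (2.1) says that $-2e$ lies in the outer second order tangent set to the cone of nonpositive functions. Thus $\sigma$ is the usual curvature term [7,9,11], and the direction of a critical pair need not belong to $K$.

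**Theorem 2.1.** *Assume (1)–(3). For every critical pair $(d,\mathcal E)$ there is $\mu\in\Lambda$ with $L^2_\mu(d)+\sigma(\mu)\ge0$.*

*Proof.* We follow the argument of [15]. Let $x\in H$, $e\in\mathcal E$ and $q(t)=f_t^1(x)+f_t^2(d)+e(t)$. Suppose that $q<0$ on $T_0$. Then $T_1=\{t:q(t)<-\gamma\}$ is an open neighbourhood of $T_0$ for some $\gamma>0$. By (1)–(3),
$$f_t(x_\varepsilon)\le f_t(x_0)+\varepsilon f_t^1(d)+\varepsilon^2[f_t^1(x)+f_t^2(d)]+o(\varepsilon^2).$$
For $\varepsilon=\varepsilon_j$ and $t\in T_1$ the right side is at most $-\gamma\varepsilon_j^2+o(\varepsilon_j^2)$. On the compact set $T\setminus T_1$, the function $f_t(x_0)$ is bounded above by a negative constant and the other coefficients are bounded above. Hence $f(x_{\varepsilon_j})<0$ for large $j$, a contradiction.

The continuous functions on $T_0$ which majorize some such $q$ therefore form a nonempty convex set containing no negative function. By separation, some Radon probability measure $\mu$ is nonnegative on this set. The integral of an u.s.c. function is the infimum of the integrals of its continuous majorants, so
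$$L^1_\mu(x)+L^2_\mu(d)+\int e\,d\mu\ge0,\qquad\forall x\in H,\ \forall e\in\mathcal E.$$
Homogeneity in $x$ gives $\mu\in\Lambda$, and $x=0$ gives the assertion. ∎

From now on we also impose the following requirement.

(4) $D$ is convex, $X$ is a linear subspace of a separable Hilbert space $E$ with norm $|\cdot|$, and
$$f_t^2(d)=\langle A_td,d\rangle,\qquad\forall t\in T_0,\ \forall d\in D,$$
where the operator $A_t$ on $E$ is norm continuous in $t\in T_0$.

The topology of $X$ need not be that of $E$. Requirements (1)–(4) hold, for instance, if $X=E$, $C$ is convex, and $f_t(x),f_t'(x),f_t''(x)$ are jointly continuous. One then takes $D=H=\operatorname{cone}(C-x_0)$, $f_t^1=f_t'(x_0)$ and $A_t=\frac12f_t''(x_0)$.

Put $A_\mu=\int A_t\,d\mu(t)$. The map $\mu\mapsto A_\mu$ is continuous from the weak\* topology to the operator norm, as one sees by approximating $A_t$ with a partition of unity. By (1) and (4), $K$ is a convex cone. Let $\overline K$ be its closure in $E$, and let $V=\overline K\cap(-\overline K)$.

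**Definition 2.2.** The *$k$-th defect* $\nu_k(\mu)$ is the infimum of the numbers $\rho\ge0$ for which there are $u_1,\dots,u_k\in E$ with
$$L^2_\mu(z)+\sum_{i=1}^k\langle u_i,z\rangle^2\ge-\rho|z|^2,\qquad\forall z\in K.$$

For an operator $B$ and a subspace $W$, let $\lambda_k(B,W)$ be the supremum of the numbers $\rho\ge0$ such that $\langle Bz,z\rangle\le-\rho|z|^2$ on some $k$-dimensional subspace of $W$. It is taken to be $0$ if there is no such $\rho$. In finite dimension this is the negative part of the $k$-th smallest eigenvalue of the form on $W$. The function $\lambda_k(\cdot,W)$ is 1-Lipschitz for the operator norm, and clearly
$$\lambda_{k+1}(A_\mu,V)\le\nu_k(\mu).\tag{2.2}$$

Let $R$ be the cone of all uniform limits on $T_0$ of functions $t\mapsto\langle A_tz_j,z_j\rangle$, where $z_j\in\overline K$ tends weakly to $0$ in $E$. Put
$$\Lambda_0=\Big\{\mu\in\Lambda:\int r\,d\mu\ge0,\ \forall r\in R\Big\}.$$
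This set is convex and compact. By the Arzelà–Ascoli theorem, every $\mu\in\Lambda_0$ satisfies
$$\liminf_j\,\langle A_\mu z_j,z_j\rangle\ge0\quad\text{for each weakly null sequence }z_j\in\overline K.\tag{2.3}$$

**Lemma 2.1.** *For every critical pair $(d,\mathcal E)$ and every $z\in\overline K$ there is $\mu\in\Lambda_0$ with*
$$\langle A_\mu(d+z),d+z\rangle+\sigma(\mu)\ge0.$$

*Proof.* First let $z\in K$, with constant $\delta$. Given $e\in\mathcal E$ and $\varepsilon_j$ as in (2.1), put $\tau_j=(1+\varepsilon_j/\delta)^{-1}$ and $\varepsilon_j'=\tau_j\varepsilon_j$. Since $f_t^1(z)\le-f_t(x_0)/\delta$,
$$f_t(x_0)+\varepsilon_j'f_t^1(d+z)\le\tau_j[f_t(x_0)+\varepsilon_jf_t^1(d)]\le(\varepsilon_j')^2e(t)+o((\varepsilon_j')^2).$$
So $(d+z,\mathcal E)$ is a critical pair. By Theorem 2.1 and continuity, the inequality
$$\max_{\mu\in\Lambda}\Big\{\langle A_\mu(d+z),d+z\rangle+\int(e+r)\,d\mu\Big\}\ge0,\qquad\forall z\in\overline K,\ \forall e\in\mathcal E,\tag{2.4}$$
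holds for $r=0$.

Suppose that (2.4) holds for some $r$, and let $r'\in R$ arise from the sequence $z_j$. The set $\{A_t(d+z):t\in T_0\}$ is compact, so $\langle A_t(d+z),z_j\rangle\to0$ uniformly in $t$. Replacing $z$ by $z+z_j$ and passing to the limit, we obtain (2.4) for $r+r'$. Thus (2.4) holds for every $r\in\operatorname{co}R$.

For fixed $z$, the minimax theorem now gives one $\mu\in\Lambda$ for which the expression in braces is nonnegative for all $(e,r)\in\mathcal E\times\operatorname{co}R$. Scaling $r$ shows that $\mu\in\Lambda_0$, and $r=0$ gives the assertion. ∎

**Lemma 2.2.** *If $\mu\in\Lambda_0$, then $\nu_k(\mu)\le\lambda_k(A_\mu,V)$ for all $k\ge1$, and $\lambda_k(A_\mu,V)\to0$ as $k\to\infty$.*

*Proof.* For $\rho>0$, let $V_\rho$ be the spectral subspace for $(-\infty,-\rho]$ of the compression of $A_\mu$ to $V$. By (2.3), $V_\rho$ contains no infinite orthonormal sequence. This proves the second assertion.

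Let $\rho>\rho'>\lambda_k(A_\mu,V)$. Then $\dim V_{\rho'}<k$, and we choose $u_1,\dots,u_{k-1}$ spanning $V_{\rho'}$. Let $(y_j)$ be dense in the unit ball of the cone $\{y:\langle y,z\rangle\ge0,\ \forall z\in K\}$, and put $u_k=\sum_j2^{-j}y_j$. If $z\in\overline K$ is orthogonal to $u_k$, then it is orthogonal to that whole cone, and so $z\in V$ by the bipolar theorem.

Suppose that for every $j$ there is a unit vector $z_j\in K$ with
$$\langle A_\mu z_j,z_j\rangle+j\sum_{i=1}^k\langle u_i,z_j\rangle^2<-\rho.$$
A subsequence converges weakly to some $z\in\overline K$ orthogonal to all $u_i$. Hence $z\in V$ and $\langle A_\mu z,z\rangle\ge-\rho'$. Since $z_j-z\in\overline K$, (2.3) gives along this subsequence
$$\liminf\langle A_\mu z_j,z_j\rangle=\langle A_\mu z,z\rangle+\liminf\langle A_\mu(z_j-z),z_j-z\rangle\ge-\rho',$$
a contradiction. Therefore $\nu_k(\mu)\le\rho$. ∎

Taking $z=0$ in Lemma 2.1 and applying Lemma 2.2, we obtain the second criterion. The use of weakly null sequences to discard multipliers is in the spirit of [14].

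**Theorem 2.2.** *Assume (1)–(4). For every critical pair $(d,\mathcal E)$ there is $\mu\in\Lambda$ such that $L^2_\mu(d)+\sigma(\mu)\ge0$ and $\nu_k(\mu)\to0$ as $k\to\infty$.*

To make this quantitative we measure the size of the family $(A_t)$.

**Definition 2.3.** Let $k\ge1$ be an integer. A number $\theta>0$ is *$k$-admissible* if there are operators $B_0,B_1,\dots,B_m$ and positive numbers $\beta_i\ge\|B_i\|$ $(1\le i\le m)$ such that
$$\sum_{i=1}^m\exp(-k\theta^2/\beta_i^2)\le k,\tag{2.5}$$
$$\operatorname{dist}\big(A_t,\ B_0+\operatorname{co}\{B_1,\dots,B_m\}\big)\le\theta,\qquad\forall t\in T_0.\tag{2.6}$$
The infimum of the $k$-admissible numbers is denoted by $\theta_k$.

Every $\theta>\theta_k$ is $k$-admissible. The sequence $\theta_k$ is nonincreasing. It tends to zero, because $\{A_t\}$ has finite $\theta$-nets and (2.5) is automatic for $k\ge m$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$, and write $B(p)=\sum_{i=1}^mp_iB_i$ for $p\in\Delta$. The next lemma is proved in the Appendix.

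**Lemma 2.3.** *Let $G,B_1,\dots,B_m$ be operators on a finite-dimensional Euclidean space $W$, and let $b_1,\dots,b_m\in W$. Suppose that $\|B_i\|\le\beta_i$ and $|b_i|\le\beta_i$, where $\beta_i>0$ and $\theta>0$ satisfy (2.5). Put $\kappa(z)=\max\{0,\langle b_1,z\rangle,\dots,\langle b_m,z\rangle\}$. If $\Pi\subset\Delta$ is nonempty, convex and compact, and*
$$\max_{p\in\Pi}\langle(G+B(p))z,z\rangle+\theta^{-1}\kappa(z)^2\ge0,\qquad\forall z\in W,\tag{2.7}$$
*then $\lambda_{9k-1}(G+B(p),W)\le80\,\theta$ for some $p\in\Pi$.*

**Theorem 2.3.** *Assume (1)–(4). For every critical pair $(d,\mathcal E)$ and every $k\ge1$ there is a multiplier $\mu\in\Lambda$ such that*
$$L^2_\mu(d)+\sigma(\mu)\ge-2\theta_k|d|^2,\tag{2.8}$$
$$\nu_{9k}(\mu)\le83\,\theta_k.\tag{2.9}$$

*Proof.* Fix $\theta>\theta_k$ and operators as in Definition 2.3. By convexity, (2.6) also holds for every $A_\mu$. Put $b_i=B_id/|d|$ for $1\le i\le m$, with $b_i=0$ if $d=0$, and define $\kappa$ as in Lemma 2.3. Let
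$$V'=\{z\in V:\langle B_0d,z\rangle=0\}.$$
For $z\in V'$ and $\mu\in\Lambda$ we have $\langle A_\mu d,z\rangle\le|d|(\kappa(z)+\theta|z|)$. Hence, for $\tau>0$,
$$2\tau\langle A_\mu d,z\rangle\le2\tau^2\theta|d|^2+\theta^{-1}\kappa(z)^2+\theta|z|^2.\tag{2.10}$$

Fix $z\in V'$ and consider the concave u.s.c. functions
$$g_1(\mu)=L^2_\mu(d)+\sigma(\mu)+2\theta|d|^2,\qquad g_2(\mu)=\langle A_\mu z,z\rangle+\theta^{-1}\kappa(z)^2+\theta|z|^2.$$
Apply Lemma 2.1 to $z/\tau$, multiply by $\tau^2$ and use (2.10). This gives
$$\max_{\mu\in\Lambda_0}\{\tau^2g_1(\mu)+g_2(\mu)\}\ge0,\qquad\forall\tau>0.\tag{2.11}$$

The set
$$Z=\{v\in\mathbb R^2:\ v_1\le g_1(\mu),\ v_2\le g_2(\mu)\text{ for some }\mu\in\Lambda_0\}$$
is nonempty, closed, convex, and bounded above in both coordinates. If $0\notin Z$, some linear form with nonnegative coefficients has negative supremum on $Z$. By the upper bounds we may perturb both coefficients to be positive, which contradicts (2.11). Thus some $\mu\in\Lambda_0$ makes both $g_1$ and $g_2$ nonnegative.

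It follows that the sets
$$\Lambda_1=\{\mu\in\Lambda_0:g_1(\mu)\ge0\},\qquad\Pi=\{p\in\Delta:\|A_\mu-B_0-B(p)\|\le\theta\text{ for some }\mu\in\Lambda_1\}$$
are nonempty, convex and compact. They do not depend on $z$, and (2.7) holds for every $z\in V'$ with $G=B_0+2\theta I$.

Let $W\subset V'$ be finite-dimensional. Apply Lemma 2.3 to the compressions of the operators to $W$ and the projections of the $b_i$. Since $G+B(p)$ is within $3\theta$ of $A_\mu$ for some $\mu\in\Lambda_1$, the compact set
$$\{\mu\in\Lambda_1:\lambda_{9k-1}(A_\mu,W)\le83\,\theta\}$$
is nonempty. These sets decrease as $W$ increases, so they have a common element $\mu$. It satisfies $\lambda_{9k-1}(A_\mu,V')\le83\theta$. As $V'$ has codimension at most one in $V$, we get $\lambda_{9k}(A_\mu,V)\le83\theta$.

We have shown that, for every $\theta>\theta_k$, the compact set
$$\{\mu\in\Lambda_0:\ L^2_\mu(d)+\sigma(\mu)\ge-2\theta|d|^2,\ \ \lambda_{9k}(A_\mu,V)\le83\,\theta\}$$
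is nonempty. Let $\theta\downarrow\theta_k$ and take a common element of these sets. It satisfies (2.8), and (2.9) follows from Lemma 2.2. ∎

**Remark 2.2.** The choice $d=0$, $\mathcal E=\{0\}$ gives a multiplier which depends on no direction and satisfies (2.9), an inequality on the whole cone $K$. On the other hand, letting $k\to\infty$ in (2.8) and using the compactness of $\Lambda$ gives back the exact inequality of Theorem 2.1. In particular, under (4), Theorem 2.3 contains [15, Theorem 2.2]. It also implies [15, Lemma 2.1], from which the other two criteria of that paper are derived.

**Remark 2.3.** The multiplier in Theorem 2.3 may depend on $k$. We do not know whether one multiplier attains the order $\theta_k$ for all $k$ at once. When $\overline K$ is not a subspace, the proof gives no bound on the norms of the vectors $u_i$ in Definition 2.2.

## 3. Solutions with quadratic growth

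Under quadratic growth the errors in Theorem 2.3 can be absorbed, and the index becomes finite.

**Theorem 3.1.** *Assume (1)–(4), and let the inclusion $X\subset E$ be continuous. Suppose that $f(x)\ge\gamma|x-x_0|^2$ for all $x\in C$ near $x_0$, where $\gamma>0$. Choose $k$ with $166\,\theta_k<\gamma$. Then for every critical pair $(d,\mathcal E)$ there are $\mu\in\Lambda$ and $u_1,\dots,u_{9k}\in E$ such that*
$$L^2_\mu(d)+\sigma(\mu)\ge\frac\gamma2|d|^2,$$
$$L^2_\mu(z)+\sum_{i=1}^{9k}\langle u_i,z\rangle^2\ge\frac\gamma2|z|^2,\qquad\forall z\in K.$$
*In particular, the form $\langle A_\mu z,z\rangle$ has negative index at most $9k$ on $V$.*

*Proof.* The point $x_0$ is a local solution of the problem with data $f_t(x)-\gamma|x-x_0|^2$. Since $|x_\varepsilon-x_0|^2=\varepsilon^2|d|^2+o(\varepsilon^2)$, requirements (1)–(4) hold for this problem with the same $f_t^1$ and with $A_t-\gamma I$ in place of $A_t$. The sets $T_0,\Lambda,K$ and the critical pairs are unchanged. The numbers $\theta_k$ are also unchanged, since $B_0$ in (2.6) is arbitrary. Now apply Theorem 2.3. ∎

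## 4. Finite, smooth and general index sets

The following lemma writes a chaining decomposition as a single convex hull, a device due to Talagrand [20].

**Lemma 4.1.** *Let $\mathcal B_0,\dots,\mathcal B_J$ $(J\ge1)$ be nonempty finite sets of operators with $|\mathcal B_0|\le k/2$. For $j\ge1$, suppose that $|\mathcal B_j|\le n_jk$ with $n_j\ge1$, and that the members of $\mathcal B_j$ have norm at most $w_j>0$. If every $A_t$ $(t\in T_0)$ is within $\varepsilon$ of $\operatorname{co}\mathcal B_0+\dots+\operatorname{co}\mathcal B_J$, then*
$$\theta_k\le\varepsilon+\frac2{\sqrt k}\sum_{j=1}^Jw_j\sqrt{\log(2^{j+1}n_j)}.$$

*Proof.* Put $l_j=\log(2^{j+1}n_j)$ and $S=\sum_{j\ge1}w_j\sqrt{l_j}$. Let $\alpha_0=1/2$ and $\alpha_j=w_j\sqrt{l_j}/(2S)$. The $\alpha_j$ sum to one, so
$$\sum_j\operatorname{co}\mathcal B_j\subset\operatorname{co}\bigcup_j\alpha_j^{-1}\mathcal B_j.$$
For $j\ge1$ the members of $\alpha_j^{-1}\mathcal B_j$ have norm at most $2S/\sqrt{l_j}$. With $\theta=\varepsilon+2S/\sqrt k$, the sum in (2.5) is therefore at most $k/2+\sum_{j\ge1}n_jk\exp(-l_j)\le k$. ∎

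For $s>0$, we say that an operator-valued map has *$C^s$ norm at most $M$* if its derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Let $N(\varepsilon)$ be the least cardinality of an $\varepsilon$-net contained in $\{A_t:t\in T_0\}$.

**Theorem 4.1.** *Assume (4), and let $\|A_t\|\le M$ on $T_0$. Then $\theta_k\le M$, and the following estimates hold.*

*(a) If $|T_0|\le m$, then $\theta_k\le M\sqrt{\log(m/k)/k}$ for $k<m$, and $\theta_k=0$ for $k\ge m$.*

*(b) If $T_0\subset[0,1]^n$ and $A_t$ extends to the cube with $C^s$ norm at most $M$, then $\theta_k\le cMk^{-1/2-s/n}$.*

*(c) If $p>0$ and $N(\varepsilon)\le(M/\varepsilon)^p$ for $0<\varepsilon\le M$, then $\theta_k\le cMk^{-1/2-1/p}$.*

*(d) If $\log N(\varepsilon)\le(M/\varepsilon)^p$ for $0<\varepsilon\le M$, then $\theta_k\le cMk^{-1/2}(\log2k)^{1/2-1/p}$ when $0<p<2$, and $\theta_k\le cMk^{-1/p}$ when $p>2$.*

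*Proof.* Taking $B_0=B_1=0$ as the only operators gives $\theta_k\le M$. Hence in (b)–(d) we may assume that $k$ is large. For (a), take $B_0=0$ and the $A_t$ themselves as the $B_i$.

(b) Divide the cube into $q^n$ equal cubes, and on each replace $A_t$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at the centre. The resulting map $S_q$ satisfies $\|A_t-S_q(t)\|\le cMq^{-s}$.

An operator polynomial of this degree which is bounded by $w$ on a cube takes its values there in the convex hull of $c_0=c_0(s,n)$ operators of norm at most $cw$. Indeed, after the cube is rescaled, its coefficients are fixed linear combinations of its values.

Let $q$ be the largest integer with $c_0q^n\le k/2$. Form $\mathcal B_0$ from the pieces of $S_q$, and $\mathcal B_j$ from the pieces of $S_{2^jq}-S_{2^{j-1}q}$. Lemma 4.1 applies with
$$n_j=2^{jn},\qquad w_j=cM(2^jq)^{-s},\qquad\varepsilon=cM(2^Jq)^{-s}.$$
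Let $J\to\infty$ and use $q\ge ck^{1/n}$.

(c), (d) Choose $\varepsilon_0$ with $N(\varepsilon_0)\le k/2$, and take minimal nets for $\varepsilon_j=2^{-j}\varepsilon_0$. Let $\mathcal B_0$ be the first net. Form $\mathcal B_j$ by subtracting from each point of the $j$-th net a nearest point of the preceding net. Then $|\mathcal B_j|\le N(\varepsilon_j)$, and we may take $w_j=2\varepsilon_j$ and $\varepsilon=\varepsilon_J$.

In (c), take $\varepsilon_0=M(k/2)^{-1/p}$ and $n_j=2^{jp}$, and let $J\to\infty$.

In (d), take $\varepsilon_0=M(\log(k/2))^{-1/p}$ and $\log n_j=(M/\varepsilon_j)^p$. This gives
$$\theta_k\le\varepsilon_J+ck^{-1/2}\sum_{j=1}^J\varepsilon_j(M/\varepsilon_j)^{p/2}.$$
The sum is geometric. For $p<2$ let $J\to\infty$. For $p>2$ stop at the first $J$ with $\varepsilon_J\le Mk^{-1/p}$. ∎

**Remark 4.1.** In Theorem 3.1 the index is thus at most $c(1+(M/\gamma)^2\log m)$ in case (a), and at most $c(1+(M/\gamma)^{2n/(n+2s)})$ in case (b).

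For $k\ge m$, Theorems 2.3 and 4.1(a) give an index bound of order $m$, with a worse constant than that of [2]. For finite $T$ the gain lies in the range $k\ll m$. For example, at any solution there is a multiplier with only $O(1+\varepsilon^{-2}\log m)$ eigenvalues below $-\varepsilon M$ on $V$.

## 5. Examples

In all examples
$$X=E=C=D=H,\qquad x_0=0,\qquad f_t(x)=\langle A_tx,x\rangle,\qquad f_t^1=0,\qquad f_t^2=f_t,$$
and $\max_tf_t\ge0$ on $E$. Thus $x_0$ is a global solution, (1)–(4) hold, $T_0=T$ and $K=E$. Every probability measure on $T$ is a multiplier.

**Example 5.1.** *Let $k\ge1$ and $m\ge2^{11}k$. There are operators $Q_1,\dots,Q_m$ of norm at most one on $\mathbb R^{2k+2}$ such that $\max_i\langle Q_ix,x\rangle\ge0$ for all $x$, while every $Q\in\operatorname{co}\{Q_i\}$ satisfies*
$$\lambda_{k+1}(Q,\mathbb R^{2k+2})\ge c\min\{1,\sqrt{\log(m/k)/k}\}.\tag{5.1}$$

We first recall a fact which goes back to [18]. For each $h$ there are $N=256h$ vectors $\xi^i\in\{-1,1\}^h$ with
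$$\frac1N\sum_{i=1}^N|\langle\xi^i,w\rangle|\ge\frac14|w|,\qquad\forall w\in\mathbb R^h.\tag{5.2}$$
To see this, choose the vectors independently and uniformly. Khintchine's inequality gives $\mathbb E|\langle\xi^i,w\rangle|\ge|w|/\sqrt3$. The symmetrization and contraction inequalities [12, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_{|w|=1}\Big|\frac1N\sum_i\big(|\langle\xi^i,w\rangle|-\mathbb E|\langle\xi^i,w\rangle|\big)\Big|\le4\,\mathbb E\Big|\frac1N\sum_i\xi^i\Big|\le4\sqrt{h/N}=\frac14.$$
Since $1/\sqrt3-1/4>1/4$, some choice satisfies (5.2).

Now put
$$r=k+1,\qquad g=\min\{2r,\lfloor\log_2(m/k)\rfloor-10\},\qquad h=\lceil2r/g\rceil.$$
Split the coordinates of $\mathbb R^{2r}$ into $g$ groups of size at most $h$. Let $\Xi$ consist of the sign vectors obtained by choosing one $\xi^i$ and placing on each group an initial segment of $\xi^i$ or of $-\xi^i$. Then $|\Xi|\le2^g\cdot256h\le2^{g+10}k\le m$. Write $w^{(j)}$ for the part of $w$ in the $j$-th group, padded with zeros to length $h$. By (5.2),
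$$\max_{\xi\in\Xi}\langle\xi,w\rangle=\max_i\sum_j|\langle\xi^i,w^{(j)}\rangle|\ge\frac14\sum_j|w^{(j)}|\ge\frac{\|w\|_1}{4\sqrt h}.$$

Identify $\mathbb R^{2r}$ with $\mathbb C^r$, and let $w(x)\in\mathbb R^{2r}$ list the real and imaginary parts of $x_1^2,\dots,x_r^2$. Then $|x|^2\le\|w(x)\|_1\le\sqrt2|x|^2$. Define
$$\langle Q_\xi x,x\rangle=\frac12\langle\xi,w(x)\rangle-\frac{|x|^2}{8\sqrt h},\qquad\xi\in\Xi,$$
and repeat some of these operators to obtain $m$ of them. Their norms are at most one, and the maximum of the forms is nonnegative.

Multiplication by $\sqrt{-1}$ is an isometry which changes the sign of $w(x)$. Every real combination of the forms $\langle\xi,w(x)\rangle$ therefore has a symmetric spectrum, and so at least $r$ nonpositive eigenvalues. Hence every $Q\in\operatorname{co}\{Q_\xi\}$ has at least $r$ eigenvalues not exceeding $-1/(8\sqrt h)$. Since $h\le4r/g$, this proves (5.1).

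By (2.2), every multiplier of this problem has $\nu_k$ at least the right side of (5.1). So the order given by Theorems 2.3 and 4.1(a) is optimal for $m\ge2^{11}k$.

The same holds for (c) and (d), with $M=1$. For (c), multiply the $Q_i$ by $\frac12m^{-1/p}$ and take $m=2^{11}k$. For (d), multiply them by $\frac12(\log m)^{-1/p}$, and take $m=2^{11}k^2$ if $p<2$ and $m=2^{k+10}k$ if $p>2$.

**Example 5.2.** Let $T=[0,1]^n$ and $s>0$. Take the operators of Example 5.1 with $m=2^{11}k$, and put $q=\lceil m^{1/n}\rceil$. Choose distinct points $a_1,\dots,a_m\in\{0,\dots,q-1\}^n$. Let $\phi$ be a smooth function with compact support in $(0,1)^n$, with $0\le\phi\le1$ and $\phi=1$ on a small cube. Put
$$A^k_t=c_1q^{-s}\Big[Q_1+\sum_{i=1}^m\phi(qt-a_i)(Q_i-Q_1)\Big].$$
For a small constant $c_1=c_1(s,n)$, the $\mathbb Z^n$-periodic extension of this map has $C^s$ norm at most one. Its values lie in $c_1q^{-s}\operatorname{co}\{Q_i\}$, and each value $c_1q^{-s}Q_i$ is taken on a closed cube of some side $\rho_k>0$. Thus $x_0=0$ is a solution, and every multiplier satisfies
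$$\nu_k(\mu)\ge\lambda_{k+1}(A^k_\mu,E)\ge ck^{-1/2-s/n}.\tag{5.3}$$
So the order given by Theorems 2.3 and 4.1(b) is optimal for all $s$ and $n$.

Adding $\gamma I$ to $A^k_t$, where $\gamma$ is half the right side of (5.3), gives a problem with quadratic growth $\gamma$ in which every multiplier has index greater than $k$. Hence the exponent $2n/(n+2s)$ in Remark 4.1 is also optimal.

**Example 5.3.** No faster rate holds in case (b), even if the constant may depend on the problem. Let $\omega_k>0$ tend to zero. Starting from $N_1=1$, choose successively increasing integers $k_j$ and $N_{j+1}$ with
$$\omega_{k_j}\le4^{-j}N_j^{-s},\qquad N_{j+1}\ge2N_j/\rho_{k_j}.$$
On the Hilbert sum of the corresponding spaces of Example 5.2 define
$$A_t=\bigoplus_{j\ge1}2^{-j}N_j^{-s}A^{k_j}_{N_jt},\qquad t\in[0,1]^n.$$
This map has $C^s$ norm at most one.

Let $x=(x^j)$ be given. Every period cell of the $j$-th summand contains a cube of side $\rho_{k_j}/N_j$ on which that summand is nonnegative at $x^j$. This cube contains a period cell of the next summand. A common point $t$ of the resulting nested cubes satisfies $f_t(x)\ge0$, so $x_0=0$ is a solution.

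By (5.3), applied to the $j$-th summand, every multiplier satisfies
$$\nu_{k_j}(\mu)\ge\lambda_{k_j+1}(A_\mu,E)\ge c\,2^j\omega_{k_j}k_j^{-1/2-s/n},\qquad\forall j.$$
Thus $\inf_{\mu\in\Lambda}\nu_k(\mu)$ is not $O(\omega_kk^{-1/2-s/n})$. Moreover, every multiplier has infinite negative index, so the finite index theorems [2,14] do not extend to infinite programs.

## Appendix

**Proof of Lemma 2.3.** Dividing $G,B_i,b_i,\beta_i$ by $\theta$, we may assume that $\theta=1$. Put $\eta_i=\min\{1,\beta_i^2/k\}$ and
$$\varphi_i(v)=-\frac{\eta_i}k\log\big(1-\exp(-v/\eta_i)\big),\qquad v>0.$$
These functions are positive and decreasing, and tend to $+\infty$ as $v\downarrow0$. Differentiation gives
$$\varphi_i''=\eta_i^{-1}|\varphi_i'|\,(1+k|\varphi_i'|).\tag{A.1}$$
Since $-\log(1-u)\le3u/2$ for $0\le u\le\exp(-1)$, condition (2.5) yields
$$\sum_{i=1}^m\varphi_i(1)\le\frac3{2k}\sum_{i=1}^m\exp(-k/\beta_i^2)\le\frac32.\tag{A.2}$$

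Let $J$ be the set of indices $i$ such that $p_i>0$ for some $p\in\Pi$. We regard $\Pi$ as a subset of $\mathbb R^J$, and put $h(\zeta)=\max_{p\in\Pi}\langle p,\zeta\rangle$ for $\zeta\in\mathbb R^J$. Consider
$$\Phi(z,\zeta,\rho)=\langle Gz,z\rangle+h(\zeta)+|z|^2+2\rho^2+\sum_{i\in J}\varphi_i(\zeta_i-\langle B_iz,z\rangle)+\sum_{i=1}^m\varphi_i(\rho-\langle b_i,z\rangle)$$
on the open subset of $W\times\mathbb R^J\times\mathbb R$ where the arguments of all the $\varphi_i$ are positive.

On this set $\kappa(z)^2\le\rho^2$. Since $h$ is nondecreasing in each coordinate, (2.7) gives $\langle Gz,z\rangle+h(\zeta)\ge-\rho^2$. Hence $\Phi$ is at least $|z|^2+\rho^2$ plus the two sums of barrier terms. At $z=0$, $\zeta=(1,\dots,1)$, $\rho=1$ we have $\Phi\le6$ by (A.2).

On the nonempty set $\{\Phi\le6\}$ we therefore have
$$|z|^2+\rho^2\le6,\tag{A.3}$$
and the arguments of the $\varphi_i$ are bounded away from zero. Moreover, on this set each $\zeta_i$ is bounded below and $h(\zeta)$ is bounded above. By convexity, $\Pi$ contains a point whose coordinates in $J$ are all positive, so $\zeta$ is bounded. Thus $\{\Phi\le6\}$ is compact, and $\Phi$ attains its minimum at a point $(z,\zeta,\rho)$ satisfying (A.3).

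At this point put
$$p_i=-\varphi_i'(\zeta_i-\langle B_iz,z\rangle)\quad(i\in J),\qquad q_i=-\varphi_i'(\rho-\langle b_i,z\rangle)\quad(1\le i\le m),$$
and let $p_i=0$ for $i\notin J$. Minimality in $\zeta$ gives $p\in\partial h(\zeta)\subset\Pi$. Minimality in $\rho$ gives $\sum_iq_i=4\rho<10$.

The function $\Phi$ is smooth in $z$. By (A.1), the second order condition in $z$ reads
$$2\langle(G+B(p))y,y\rangle+2|y|^2+F(y)\ge0,\qquad\forall y\in W,\tag{A.4}$$
where
$$F(y)=\sum_i\frac{4p_i(1+kp_i)}{\eta_i}\langle B_iz,y\rangle^2+\sum_i\frac{q_i(1+kq_i)}{\eta_i}\langle b_i,y\rangle^2.$$

Write $F=F_1+F_2$, where $F_1$ collects the following terms:

- both terms of each index with $\beta_i^2>k$;
- the remaining terms of the first sum with $p_i>1/k$;
- the remaining terms of the second sum with $q_i>10/k$.

An index with $\beta_i^2>k$ contributes more than $1/3$ to the sum in (2.5), so there are at most $3k-1$ such indices. Each of the other two classes has at most $k-1$ members. Hence $F_1$ has rank at most $8k-4$.

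In every term of $F_2$ we have $\eta_i=\beta_i^2/k$. Using $|B_iz|^2\le6\beta_i^2$ and $|b_i|^2\le\beta_i^2$, we obtain
$$\operatorname{trace}F_2\le48k\sum_ip_i+11k\sum_iq_i\le158k.$$
As $F_2$ is positive semidefinite, it has at most $k-1$ eigenvalues greater than $158$.

It follows that $F(y)\le158|y|^2$ on a subspace of $W$ of codimension at most $9k-5$. On that subspace (A.4) gives $\langle(G+B(p))y,y\rangle\ge-80|y|^2$. Every $(9k-1)$-dimensional subspace of $W$ meets it nontrivially, and so $\lambda_{9k-1}(G+B(p),W)\le80$. ∎

## References

1. Agrachev A., Lerario A. Systems of quadratic inequalities. Proc. London Math. Soc. 105 (2012), 622–660.
2. Arutyunov A. V. Second-order conditions in extremal problems. The abnormal points. Trans. Amer. Math. Soc. 350 (1998), 4341–4365.
3. Arutyunov A. V., Pereira F. L. Second-order necessary optimality conditions for problems without a priori normality assumptions. Math. Oper. Res. 31 (2006), 1–12.
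4. Bansal N., Laddha A., Vempala S. A unified approach to discrepancy minimization. In APPROX/RANDOM 2022.
5. Barvinok A. Convexity of the image of a quadratic map via the relative entropy distance. arXiv:1305.0243.
6. Ben-Tal A., Nemirovski A., Roos C. Robust solutions of uncertain quadratic and conic-quadratic problems. SIAM J. Optim. 13 (2002), 535–560.
7. Bonnans J. F., Shapiro A. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.
8. Carl B., Kyrezi I., Pajor A. Metric entropy of convex hulls in Banach spaces. J. London Math. Soc. 60 (1999), 871–896.
9. Cominetti R. Metric regularity, tangent sets, and second-order optimality conditions. Appl. Math. Optim. 21 (1990), 265–287.
10. Haeser G. An extension of Yuan's lemma and its applications in optimization. J. Optim. Theory Appl. 174 (2017), 641–649.
11. Kawasaki H. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. Math. Programming 41 (1988), 73–96.
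12. Ledoux M., Talagrand M. Probability in Banach Spaces. Springer, Berlin, 1991.
13. Lovett S., Meka R. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44 (2015), 1570–1582.
14. Milyutin A. A. On quadratic conditions for an extremum in smooth problems with a finite-dimensional range. In Methods of the Theory of Extremal Problems in Economics, Nauka, Moscow, 1981, p. 138–177 (in Russian).
15. Oettli W., Pham Huu Sach. Second order optimality conditions for infinite programs. Report Nr. 103, Fakultät für Mathematik und Informatik, Universität Mannheim, 1989.
16. Páles Zs., Zeidan V. Nonsmooth optimum problems with constraints. SIAM J. Control Optim. 32 (1994), 1476–1502.
17. Pesenti L., Vladu A. Discrepancy minimization via regularization. arXiv:2211.05509.
18. Schechtman G. Random embeddings of Euclidean spaces in sequence spaces. Israel J. Math. 40 (1981), 187–192.
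19. Siegel J. W., Xu J. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. Found. Comput. Math. 24 (2024), 481–537.
20. Talagrand M. The Generic Chaining. Springer, Berlin, 2005.
21. Yuan Y. On a subproblem of trust region algorithms for constrained optimization. Math. Programming 47 (1990), 53–63.
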